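# Robust Variance Estimation with Two-Way Fixed Effects: A Leave-Two-Out Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unbiased robust variance estimation with many controls requires inverting the map from error covariances to residual covariances. Existing theory assumes that this inversion is stable. For two-way fixed effects, stability has been verified only under low leverage or in panels rich in four-cycles. This paper gives a necessary and sufficient condition on an arbitrary mobility graph, with independent errors or bounded clusters nested in either dimension.

Every covariance pattern that residuals cannot detect is a sum of undetectable patterns involving at most two clusters. The norm of the pseudoinverse is bounded above and below by powers of a leave-two-clusters-out effective resistance. The constants are polynomial in cluster size and independent of sample size. A spectral gap of the graph is therefore sufficient, even when leverage exceeds one half and every cluster block of the residual-maker is singular. The resulting standard errors are invariant to the fixed effects and consistent for fixed regressors with negligible cluster weights. The characterization fails with three-way fixed effects, where leave-two-out stability can hold although no uniformly consistent variance estimator exists.

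## 1 Introduction

Regressions on matched worker–firm or student–teacher data typically contain a number of fixed effects proportional to the sample size. Conventional robust standard errors are then biased at first order. A natural remedy is the unbiased quadratic form in the residuals with the smallest norm. It goes back to Rao (1970), and was developed for many controls by Cattaneo, Jansson and Newey (2018) and for clusters by D'Adamo (2018). Chen (2026a) formulates it as a linear inverse problem and calls it the Riesz estimator. Jing and Mikusheva (2026) show that it exists for every design when built from the residual-maker of the controls.

These analyses rest on a high-level condition: the operator that carries error covariances to residual covariances must have a bounded pseudoinverse. This is Assumption 5(ii) in Chen (2026a) and Assumption 2 in Jing and Mikusheva (2026). Under independent errors it holds if leverage stays uniformly below one half, and Verdier (2020) gives conditions on matched data that ensure low leverage.

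The weakest primitive conditions known to us are those of Jing and Mikusheva (2026, Theorems 2 and 3). With independent errors, every observation must lie in a complete $3\times3$ subpanel. With clustering by worker, any two firms visited by one worker must both be visited by two other workers. Both conditions require many four-cycles, which sparse networks often lack. Under clustering, even the null space of the operator is poorly understood. Chen (2026b) gives algebraic criteria, while Kolesár, Min, Wang and Zhang (2026) report knowing no general sufficient condition for invertibility.

Leave-out estimators avoid the inversion (Kline, Saggio and Sølvsten, 2020; Jochmans, 2022). Their variance, however, depends on the magnitude of the fixed effects, which must therefore be restricted.

This paper determines when the inversion is stable under two-way fixed effects. Let $\sigma$ be the smallest nonzero singular value of the operator. Delete any two clusters, and consider a contrast between two effects appearing in the first that remains estimable. Let $\rho$ be the largest homoskedastic variance of such a contrast. Up to factors polynomial in the maximal cluster size,
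$$
\rho^{-10}\lesssim\sigma\lesssim\rho^{-1/4}
$$
on every mobility graph. No condition is placed on degrees, leverage or cycle lengths.

**Contributions.** *First*, the paper describes the null space exactly: it is generated by relations within single clusters and pairs of clusters. For independent errors, the resulting criterion for injectivity is 3-edge-connectivity, which is known in tropical geometry (Caporaso and Viviani, 2010; Brown, 2023, Proposition 12.2). We extend it to clustered errors and singular systems.

*Second*, and mainly, the paper proves the two-sided bound above. To our knowledge it is new even for independent errors. It yields valid $t$-statistics on every graph with a spectral gap, the type of connectivity studied by Jochmans and Weidner (2019). For bounded clusters it contains the two sufficient conditions of Jing and Mikusheva (2026) as special cases. Their results on unrestricted cluster sizes and two-way clustering are not covered here.

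*Third*, the paper shows that the result depends on the two-way structure. It fails with a third set of fixed effects, and it fails for clusters that are not connected in the graph.

**Organization.** Section 2 explains the difficulty. Sections 3 and 4 define the model and the operator. Section 5 states the main results, Section 6 gives the lemmas behind them, and Section 7 gives the counterexamples. Proofs are in the Appendix.

## 2 Motivation

Consider independent errors, and view each observation as an edge between a worker and a firm. A signed sum of outcomes around a cycle eliminates the fixed effects. If two cycles share only the edge $e$, the product of their error sums is, up to sign, unbiased for the variance at $e$. Kline, Saggio and Sølvsten (2020) use edge-disjoint paths in this way. Two obstacles separate this observation from a stability bound.

**Long cycles.** The variance of the product grows with the lengths of the cycles, so one must average over many pairs. An electrical flow averages single paths efficiently, but two paths drawn from it may intersect. We need disjoint pairs that are spread almost as evenly as independent ones.

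**Reuse of observations.** The estimators for different edges use the same errors. If they were strongly correlated, their sum would not concentrate even though each had bounded variance. The correlation must be bounded independently of the size of the graph.

Lemmas 1 and 2 in Section 6 remove these two obstacles.

## 3 Econometric Model

There are $n$ observations in $G$ clusters of sizes $N_g\le N$, and
$$
Y_g=X_g\beta+W_g\gamma+U_g,\qquad g=1,\dots,G .
$$
The design is nonrandom. The matrix $W$ contains worker and firm dummies. The $n\times K$ matrix $X$ contains the regressors of interest and any further controls.

Change the sign of the firm dummies. Then $W$ is the oriented incidence matrix of a multigraph $\mathcal G$, whose vertices are effects and whose edges are observations. A vector $\phi\in\mathbb R^n$ is a *unit flow* from $a$ to $b$ if $W'\phi=\delta_a-\delta_b$, and a *circulation* if $W'\phi=0$. The residual-maker
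$$
M=I-W(W'W)^+W'\neq0
$$
projects onto circulations. Let $T_g$ be the set of vertices incident to cluster $g$. Write $\mathcal G-g-h$ for the graph with the edges of clusters $g$ and $h$ deleted and all vertices retained.

Suppose $\widetilde X=MX$ has full column rank. For a contrast $q$, put $w=\widetilde X(\widetilde X'\widetilde X)^{-1}q$. Then $q'(\widehat\beta-\beta)=w'U$, and the target is
$$
V=\sum_g w_g'\Sigma_gw_g,\qquad \Sigma_g=\mathbb E[U_gU_g'].
$$

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $x\vee y=xy'+yx'$. Vectors indexed by one cluster are padded with zeros when needed. The notation $a\lesssim b$ means $a\le(2N)^Cb$ for an absolute constant $C$.

## 4 The Riesz Representation and Leave-Two-Out Resistance

Let $\mathcal H$ be the space of arrays $S=\{S_g\}$ of symmetric $N_g\times N_g$ blocks, with $\|S\|^2=\sum_g\|S_g\|^2$. Let $\mathcal K$ be the space of symmetric $n\times n$ matrices with $D=MDM$. The projection operator and its adjoint are
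$$
\mathcal A(S)=M\operatorname{diag}(S_1,\dots,S_G)M,\qquad \mathcal A^*(D)=\{D_{gg}\}.
$$
The array $R^\star=\{w_gw_g'\}$ equals $\mathcal A^*(ww')$, so it lies in the range of $\mathcal A^*$. With $\widehat U$ denoting the OLS residuals, the Riesz estimator is
$$
\widehat V=\widehat U'D^\star\widehat U,\qquad D^\star=(\mathcal A^*)^+R^\star .
$$
As in Cattaneo, Jansson and Newey (2018) and Jing and Mikusheva (2026), the operator uses the residual-maker of $W$; Chen (2026a) uses that of $[X,W]$. Only symmetric blocks matter for the estimator, because $R^\star$ is symmetric and $\mathcal A$ commutes with transposition.

Let $\sigma\in(0,1]$ be the smallest nonzero singular value of $\mathcal A$. Thus $1/\sigma$ is the operator norm of $(\mathcal A^*)^+$. With singleton clusters, $\sigma^2$ is the smallest nonzero eigenvalue of the Hadamard square of $M$.

**Definition 1 (Leave-two-out resistance).** For $a,b\in T_g$ connected in $\mathcal G-g-h$, let $r_{gh}(a,b)$ be the minimum of $\|\phi\|^2$ over unit flows from $a$ to $b$ in that graph. The case $h=g$ is allowed. Let $\rho$ be the maximum of $1$ and all these numbers.

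By the Gauss–Markov theorem, $r_{gh}(a,b)$ is the variance of the least-squares estimator of $\gamma_a-\gamma_b$ from the remaining clusters, with $\beta$ known and uncorrelated unit-variance errors. Contrasts that cease to be estimable are ignored. Bridges, two-cluster cuts and nested effects therefore do not make $\rho$ infinite.

## 5 Identification, Stability and Asymptotic Theory

### 5.1 Assumptions

**Assumption 1 (Connected clusters).** The edges of each cluster form a connected subgraph of $\mathcal G$.

**Assumption 2 (Sampling and moments).** The vectors $U_g$ are independent with mean zero, every coordinate has fourth moment at most a constant $m_4$, and $V>0$.

Assumption 1 covers independent observations and clustering by match, by worker or by firm. It also covers any clusters nested within workers or firms, such as the governor–Secretary dyads in the application of Chen (2026a).

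### 5.2 Main Results

**Theorem 1 (Identification).** *Under Assumption 1, the null space of $\mathcal A$ is spanned by those of its elements that have at most two nonzero blocks. In particular, $\mathcal A$ is injective if and only if deleting one or two clusters never lowers the rank of $W$.*

**Theorem 2 (Stability).** *Under Assumption 1,*
$$
\rho^{-10}\lesssim\sigma\lesssim\rho^{-1/4}. \tag{1}
$$
*Hence, along any sequence of designs with bounded cluster sizes, $(\mathcal A^*)^+$ is uniformly bounded if and only if $\rho$ is bounded. Moreover, if $\lambda$ is the smallest nonzero eigenvalue of $W'W$, then*
$$
\rho\le\max\{1,\;256(2N+1)/\lambda\}. \tag{2}
$$

The exponents in (1) have not been optimized. The eigenvalue in (2) is that of $W'W$, not $W'W/n$, so it stays bounded away from zero on sparse expander graphs.

The two conditions of Jing and Mikusheva (2026) imply $\rho\le3$ and $\rho\le2$, respectively. For a design outside their scope, take an expander without four-cycles in which every worker has three firms and every firm three workers. Average leverage tends to $2/3$, and under worker clustering every $M_{gg}$ is singular. Theorem 2 nevertheless bounds $\sigma$ away from zero.

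**Theorem 3 (Inference).** *Let $\eta=\sum_g\|w_g\|^4/V^2$. Under Assumptions 1 and 2, for all $\beta$ and $\gamma$,*
$$
\mathbb E(\widehat V/V-1)^2\le 11\,m_4N^2K\eta/\sigma^2\lesssim m_4K\rho^{20}\eta. \tag{3}
$$
*If $N^2K\eta/\sigma^2\to0$, then $\widehat V>0$ with probability tending to one and $\widehat V^{-1/2}q'(\widehat\beta-\beta)\xrightarrow{d}\mathcal N(0,1)$, uniformly in $(\beta,\gamma)$.*

Suppose $N$, $K$ and $\rho$ are bounded. Then (3) has the same order as the usual bound for the infeasible estimator $\sum_g(w_g'U_g)^2$. If the eigenvalues of the $\Sigma_g$ are bounded away from zero, the only requirement on the regressors is $\max_g\|w_g\|/\|w\|\to0$. When $\eta=O(1/n)$, the theorem also allows $K=o(n)$, or $N$ and $\rho$ growing as small powers of $n$.

Theorem 2 also controls computation. By the Krylov bound in Chen (2026a, Section 5), LSQR reaches relative residual $\tau$ in $O(\sigma^{-1}\log(2/\tau))$ iterations. For bounded $N$ and $\rho$, this number does not grow with $n$.

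## 6 Constructing Riesz Representers from Flows

The first lemma turns one flow into two disjoint paths. It starts from the standard representation of an acyclic flow by a random path (Lyons and Peres, 2016, Chapter 3).

**Lemma 1 (Evenly spread disjoint paths).** *Let $\pi$ be a unit source–sink flow on a finite directed acyclic graph, and let $\pi_x$ be its throughput at node $x$. Let $\mathcal B$ be a set of internal nodes. Let $\nu\ge2$ be an integer with $\sum_{x\in\mathcal B}\pi_x^\nu\le1/2$. There is a random pair $(P_1,P_2)$ of source–sink paths that share no node of $\mathcal B$ and satisfy*
$$
\Pr(x\in P_1,\ y\in P_2)\le4\nu^2\pi_x\pi_y\quad\text{for all nodes }x,y .
$$

The second lemma controls reuse. Let $|m_e|$ be the entrywise absolute value of column $e$ of $M$.

**Lemma 2 (Overlap of electrical flows).** *There is an absolute constant $C$ such that, for every graph and every $s\in[0,\infty)^n$,*
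$$
\Big\|\sum_e s_e|m_e||m_e|'\Big\|\le C\|s\|.
$$

Schild, Rao and Srivastava (2018) bound the operator norm of the entrywise absolute value of $I-M$ by $O(\log^2n)$. Gurel-Gurevich, Nachmias and Sachdeva (2026) obtain the sharp order $\log n$. Our proof borrows from this work the idea of factoring the projection through gradients of random-walk probabilities. It avoids the logarithm by using Schatten norms of finite order.

The third lemma builds a representer for one cluster. Let $L_g$ be the span of the columns of $M$ in cluster $g$, and let $Z_g=\{z_g:W'z=0\}$. A symmetric block $R_g$ with range in $Z_g$ defines a bilinear form on $L_g$ by
$$
R_g(Mt,M\bar t)=t'R_g\bar t,\qquad t,\bar t\in\mathbb R^{N_g}.
$$
This is well defined because $Mt=0$ exactly when $t\perp Z_g$. We say $R_g$ *vanishes on* a subspace $I$ if the form is zero on $I\times I$. For $D\in\mathcal K$, the form of $D_{gg}$ is the restriction of $D$ to $L_g$. Finally, set
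$$
\mu_{gh}=\sum_{e\in g,\,f\in h}|M_{ef}|,\qquad \mathcal N_g=\{g\}\cup\{h:\mu_{gh}\ge1/(4\rho)\},\qquad \psi_g(k)=\sum_{h\in\mathcal N_g}\mu_{hk}.
$$

**Lemma 3 (Local representer).** *Let Assumption 1 hold, and let $\mathcal B$ be a set of clusters not containing $g$. Suppose $R_g$ is symmetric, has range in $Z_g$, and vanishes on $L_g\cap L_h$ for every $h\in\mathcal B$. Then some $D\in\mathcal K$ has $D_{gg}=R_g$, has $D_{hh}=0$ for $h\in\mathcal B$, and satisfies, for all clusters $k,l$,*
$$
\|D_{kk}\|\lesssim\|R_g\|,\qquad \|D_{kl}\|\lesssim\rho^6\|R_g\|\,\psi_g(k)\psi_g(l).
$$

Theorem 1 and the lower bound in Theorem 2 follow by adding these local representers in three stages. Lemma 2 bounds the sum at each stage.

## 7 Limits of the Characterization

**Theorem 4 (Impossibility).** *In each setting below there is a sequence of designs with one regressor and $\max_g\|w_g\|/\|w\|\to0$ for which no estimator satisfies $\widehat V/V\xrightarrow{p}1$ uniformly over $\gamma$ and over Gaussian errors with covariance eigenvalues in $[1/2,3/2]$.*

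*(i) Two-way fixed effects, independent errors, and all leverages at most $1/2$.*

*(ii) Three-way fixed effects, independent errors, and the eigenvalues of all $2\times2$ principal submatrices of $M$ bounded away from zero.*

*(iii) Two-way fixed effects, disconnected clusters of size two, and $\rho\le3$.*

Part (i) shows that a leave-one-out condition cannot replace the leave-two-out condition. In part (ii), deleting any two observations inflates the variance of every estimable contrast by a bounded factor. The first inequality in (3) holds for any $W$ and any clusters, so $\sigma\to0$ in that example, and Theorem 2 has no three-way analogue. Part (iii) shows that Assumption 1 cannot be dropped.

Theorem 2 characterizes stability of the operator. When $\rho$ is large, the variance for a particular regressor may still be consistently estimable.

## 8 Conclusion

With two-way fixed effects and connected clusters, identification of error covariances and stability of their recovery are both decided by pairs of clusters. For bounded clusters, the high-level assumption behind unbiased robust standard errors is equivalent to a bound on ordinary leave-two-out variances. It holds whenever the mobility graph has a spectral gap.

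# Appendix

We use the following standard facts (Lyons and Peres, 2016, Chapter 2). The minimum-norm, or *electrical*, unit flow from $a$ to $b$ has the form $Wu$. If its squared norm is $r$, one may take $u(a)=r$, $u(b)=0$ and $0\le u\le r$. Its entries are at most one in absolute value.

## A Projection Geometry and Auxiliary Results

Let Assumption 1 hold, and choose a spanning tree of each cluster $h$. For $a,b\in T_h$, let $[a,b]_h$ be the unit flow from $a$ to $b$ along this tree. Then $[a,b]_h+[b,c]_h=[a,c]_h$.

Fix a cluster $g$ and write $[a,b]=[a,b]_g$. Call the at most $N+1$ vertices in $T_g$ *terminals*. The components of $\mathcal G-g$ divide them into *parts*. Choose a root $o$ in each part.

A vector belongs to $Z_g$ exactly when its net outflows sum to zero on each part. Hence $Z_g$ has a basis consisting of the fundamental cycles of cluster $g$ and the vectors $[o,a]$, with $a\ne o$ in the part of $o$. The coordinates of $z$ in this basis are, up to sign, entries or net outflows of $z$. They are therefore bounded by $\|z\|_1$.

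The *hub graph* has as nodes the vertices of $\mathcal G$ and the clusters $h\neq g$, called *hubs*. Hub $h$ is adjacent to the vertices in $T_h$. By Assumption 1, two vertices are connected in $\mathcal G-g-h$ exactly when the hub graph connects them without using $h$.

**Lemma A.1 (Separation tree).** *For each component of the hub graph there is a tree that contains its hubs as nodes and places its vertices at non-hub nodes. A hub separates two vertices if and only if it lies on the tree path between them.*

*Proof.* Call two vertices of the component equivalent if no hub separates them. Contract each class and merge parallel edges. The result is connected. For every hub $h$, each class lies in one component of the hub graph with $h$ removed. Contraction therefore preserves which vertices $h$ separates.

If $a,b\in T_h$ lie in different classes, some hub separates them. That hub must be $h$, because $a,h,b$ is a path. So no cycle of the contracted graph passes through a hub, and hence there is no cycle. ∎

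A *point* of one of these trees is a hub or the midpoint of an edge. The *branches* at a point $x$ are the nonempty sets of terminals in the components of the tree with $x$ removed.

For $u:T_g\to\mathbb R$, put $\xi(u)=M(Wu)_g\in L_g$. The vector $(Wu)_g$ is orthogonal to the cycles of cluster $g$, and $[a,b]'(Wu)_g=u(a)-u(b)$. Thus $\xi(u)=0$ exactly when $u$ is constant on every part. Define
$$
I(x)=\operatorname{span}\{\xi(\mathbf 1_B):B\text{ is a branch at }x\}.
$$

**Lemma A.2 (Intersections).** *For $h\ne g$, $L_g\cap L_h=I(h)$. For distinct $g,h,k$, the space $L_g\cap L_h\cap L_k$ is either zero or a one-dimensional space of the form $I(x)$.*

*Proof.* Let $t$ and $\bar t$ be supported on $g$ and $h$. Then $Mt=M\bar t$ exactly when $t-\bar t=Wu$ for some $u$. The possible $u$ are those constant on the components of $\mathcal G-g-h$. This proves the first claim.

The element $\xi(u)$ determines $u$ up to a constant on each part. So $I(h)\cap I(k)=0$ if $h$ and $k$ lie in different trees. Otherwise, let $B_1$ be the terminals beyond $h$ as seen from $k$, let $B_2$ be those beyond $k$ as seen from $h$, and let $B_0$ be the rest of the part.

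A function constant on the branches at both hubs is constant on $B_0\cup B_1$ and on $B_0\cup B_2$. If it is not constant on the part, then $B_0$ is empty. In that case $B_1$ and $B_2$ are the branches at any edge midpoint $x$ between $h$ and $k$, and the intersection is $I(x)$. ∎

**Lemma A.3 (Lifting).** *Let $R_g$ be symmetric with range in $Z_g$, and let $x$ be a point. There is a symmetric $\widetilde R$ with range in $Z_g$ and $\|\widetilde R\|\lesssim\|R_g\|$ that agrees with $R_g$ on $I(x)$. It vanishes on $L_g\cap L_k$ for every $k\neq g$ such that $R_g$ vanishes on $I(x)\cap L_k$.*

*Proof.* Let $B_i$ be the branches at $x$, and put $\Lambda_{ij}=R_g(\xi(\mathbf 1_{B_i}),\xi(\mathbf 1_{B_j}))$. The matrix $\Lambda$ is symmetric and its rows sum to zero.

Choose $a_i,\bar a_i\in B_i$, possibly equal, whose paths from $x$ have the shortest common segment. By minimality, that segment lies on the path from $x$ to every terminal of $B_i$. Set
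$$
\widetilde R=\tfrac12\sum_{i,j}\Lambda_{ij}\,[a_i,o]\vee[\bar a_j,o].
$$
The norm bound is immediate. The zero row sums give
$$
\widetilde R(\xi(u),\xi(v))=\tfrac12\sum_{i,j}\Lambda_{ij}\{u(a_i)v(\bar a_j)+v(a_i)u(\bar a_j)\}.
$$
This proves agreement on $I(x)$. It also proves the last claim when $k=x$ or when $k$ lies in another tree.

For any other $k$, take $u,v$ constant on the branches at $k$. Subtract constants so that they vanish on the side of $k$ containing $x$. They are then supported in a single $B_i$, so only $\Lambda_{ii}$ can contribute. It contributes only if $a_i$ and $\bar a_i$ both lie beyond $k$. Then all of $B_i$ lies beyond $k$, so $B_i$ is a union of branches at $k$. Hence $\xi(\mathbf 1_{B_i})\in I(x)\cap L_k$, and $\Lambda_{ii}=0$. ∎

**Lemma A.4 (Decomposition).** *Under the hypotheses of Lemma 3, $R_g$ is a linear combination, with total absolute coefficient $\lesssim\|R_g\|$, of matrices of two types:*

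*(I) $y\vee\bar y$, for basis vectors of $Z_g$ that come from different parts or include a fundamental cycle;*

*(II) $[a,b]\vee[c,d]$, for terminals in one part such that no hub of $\mathcal B$ lies on both the tree path from $a$ to $b$ and the tree path from $c$ to $d$.*

*Proof.* Expand $R_g$ in the basis of $Z_g$. The coefficients have total absolute value $\lesssim\|R_g\|$. Apart from terms of type I, each part contributes
$$
\sum_{a,c\ne o}\kappa_{ac}\,[o,a]\vee[o,c],
$$
with $\kappa$ symmetric.

Root the separation tree at $o$. If the root paths to $a$ and $c$ share no hub of $\mathcal B$, the term is of type II. Otherwise give $(a,c)$ the label $(h,B,\bar B)$. Here $h$ is the last shared hub of $\mathcal B$, and $B\ni a$ and $\bar B\ni c$ are branches at $h$.

The coefficients with any given label sum to zero. Indeed, vanishing on $I(h)$ gives $\sum_{B\times\bar B}\kappa_{ac}=0$. If $B\ne\bar B$, the set $B\times\bar B$ is exactly the label class. If $B=\bar B$, it is the disjoint union of that class and of label classes at lower hubs, so the claim follows by induction up the tree.

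We may therefore subtract from each term a fixed representative $[o,\bar a]\vee[o,\bar c]$ of its label. We may also assume that $(\bar a,c)$ has the same label. This is automatic when $B\neq\bar B$. When $B=\bar B$, the root path to $c$ cannot share a hub of $\mathcal B$ below $h$ with each of the root paths to $\bar a$ and $\bar c$, since those two paths would then share one. So it suffices to exchange $\bar a$ and $\bar c$ if necessary. Now
$$
[o,a]\vee[o,c]-[o,\bar a]\vee[o,\bar c]=[\bar a,a]\vee[o,c]+[o,\bar a]\vee[\bar c,c].
$$
The path from $\bar a$ to $a$ lies strictly below $h$, within the union of their root paths. It therefore shares no hub of $\mathcal B$ with the root path to $c$. Thus the first product on the right is of type II, and the same argument applies to the second. ∎

## B Proof of Lemmas

### Proof of Lemma 1

Draw a path from the source by leaving each node $x$ along arc $f$ with probability $\pi_f/\pi_x$. This path contains $f$ with probability $\pi_f$. Draw $\nu$ independent such paths $Q_1,\dots,Q_\nu$. Let $\Gamma$ be their union, with one copy of an arc for each use.

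Let $\Omega$ be the event that no node of $\mathcal B$ lies on all $\nu$ paths. It is determined by $\Gamma$ and has probability at least $1/2$. On $\Omega$, no single arc copy or node of $\mathcal B$ separates the source from the sink in $\Gamma$. By the integral max-flow theorem, $\Gamma$ contains two paths $P_1,P_2$ that share no arc copy and no node of $\mathcal B$. Select them by a rule depending only on $\Gamma$.

The probability of $(Q_1,\dots,Q_\nu)$ depends only on its arc counts. Given $\Gamma$, the tuple is therefore uniform over all decompositions of $\Gamma$ into $\nu$ ordered paths. It can be generated by labeling the copies leaving the source at random, and matching incoming to outgoing copies uniformly and independently at each internal node. This works because each tuple corresponds to the same number of assignments of copies.

Fix copies $e\in P_1$ and $\bar e\in P_2$. We claim that, given $\Gamma$, they lie on the same $Q_i$ with probability at most $1/2$. The probability is zero unless one precedes the other, so suppose $e$ precedes $\bar e$. Follow $e$ forward to the first node $x$ with at least two outgoing copies. Every copy passed on the way belongs to $P_1$, so none is $\bar e$, and such a node exists. Given the matchings at all other nodes, at most one outgoing copy at $x$ leads to $\bar e$. This proves the claim.

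Consequently, for all arcs $f,\bar f$,
$$
\Pr(\Omega,\ f\in P_1,\ \bar f\in P_2)\le2\sum_{i\ne j}\Pr(f\in Q_i,\ \bar f\in Q_j)\le2\nu^2\pi_f\pi_{\bar f}.
$$
Condition on $\Omega$, and sum over the arcs leaving $x$ and $y$. For the sink, use entering arcs. ∎

### Proof of Lemma 2

Both squared norms add over components, so assume the graph is connected. Write $\|\cdot\|_{(p)}$ for the Schatten $p$-norm. In this proof $C$ denotes absolute constants. Fix a set $F$ of $k$ edges, and let $B_F$ have columns $|m_f|$ for $f\in F$. We first show that
$$
\|B_F\|_{(6)}\le Ck^{1/6}. \tag{B.1}
$$

*Step 1: Potentials.* Let $a$ range over the $2k$ endpoints of edges in $F$, with repetition. Put $\Delta=\sum_a\delta_a\delta_a'$. For $0<t\le1$, define
$$
G_t=(W'W+t\Delta)^{-1},\qquad u_a=tG_t\delta_a .
$$
The matrix $G_t$ is entrywise nonnegative, being the inverse of a positive definite matrix with nonpositive off-diagonal entries. Since $W\mathbf 1=0$, we have $\sum_au_a=\mathbf 1$. By symmetry, $\sum_bu_a(b)=1$, where $b$ runs over the same list of endpoints.

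Also $W'Wu_a\le t\delta_a$ entrywise. Thus $\langle W\chi(u_a),Wu_a\rangle\le t\chi(1)$ for every nonnegative nondecreasing $\chi$, and every summand on the left is nonnegative. Taking $\chi=\min(\cdot,\theta)$ and $\chi=\mathbf 1\{\cdot>\theta\}$ for $\theta\geq 0$ gives
$$
\|W\min(u_a,\theta)\|^2\le t\theta,\qquad\|Wu_a\|_\infty\le t. \tag{B.2}
$$

*Step 2: Level sets.* Let $Q_t$ have columns $t^{-1/2}|Wu_a|$. Write $Q_t=\sum_{j\ge0}Q_{t,j}$, where $Q_{t,j}$ is defined in the same way from $\min(u_a,2^{-j})-\min(u_a,2^{-j-1})$.

By (B.2), each column of $Q_{t,j}$ has squared norm at most $2^{-j}$. Since $\sum_au_a=\mathbf 1$, each row has at most $2^{j+2}$ nonzero entries. Cauchy–Schwarz bounds the operator norm of $Q_{t,j}$ by $2$, and its squared Frobenius norm is at most $2k2^{-j}$. Interpolating and summing over $j$ gives
$$
\|Q_t\|_{(p)}\le Ck^{1/p},\qquad 2\le p\le24 .
$$

Let $Q_t^F$ consist of the rows in $F$. Edges with both endpoint values of $u_a$ at most $\sqrt t$ contribute at most $t^{3/2}$ to $\|Wu_a\|^2$. There are at most $t^{-1/2}$ other edges in $F$, and each contributes at most $t^2$. Hence $\|Q_t^F\|_{(2)}^2\le4k\sqrt t$, and
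$$
\|Q_t^F\|_{(12)}\le\|Q_t^F\|_{(2)}^{1/11}\|Q_t\|_{(24)}^{10/11}\le Ck^{1/12}t^{1/44}.
$$

*Step 3: Factorization.* We have $WG_tW'Wy=Wy-\sum_ay(a)Wu_a$ for every $y$. By (B.2), it follows that $WG_tW'\to I-M$ as $t\downarrow0$. Differentiating $G_t$ then gives
$$
I-M=WG_1W'+\int_0^1\sum_a(Wu_a)(Wu_a)'\,\frac{dt}{t^2}.
$$
Take entrywise absolute values and keep the columns in $F$. Each column of the first term is bounded by the sum of its two corresponding columns of $Q_1$. The integral is bounded entrywise by $\int_0^1Q_t(Q_t^F)'\,dt/t$.

The norm $\|B\|_{(6)}=\{\operatorname{tr}(B'B)^3\}^{1/6}$ is monotone on entrywise nonnegative matrices. Hölder's inequality therefore yields
$$
\|B_F\|_{(6)}\le k^{1/6}+2\|Q_1\|_{(6)}+\int_0^1\|Q_t\|_{(12)}\|Q_t^F\|_{(12)}\frac{dt}t\le Ck^{1/6}.
$$
This is (B.1).

*Step 4: General weights.* Put $A_F=B_FB_F'$. Then $\|A_F\|_{(3)}\le C|F|^{1/3}$ and $\|A_F\|_{(1)}\le|F|$, so $\|A_F\|_{(3/2)}\le C|F|^{2/3}$.

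For $j\in\mathbb Z$, let $F_j=\{e:2^{j-1}<s_e\le2^j\}$ and $\zeta_j=4^j|F_j|$. Then
$$
\Big\|\sum_es_e|m_e||m_e|'\Big\|^2
\le2\sum_{i\le j}2^{i+j}\|A_{F_i}\|_{(3)}\|A_{F_j}\|_{(3/2)}
\le C\sum_{i\le j}2^{(i-j)/3}\zeta_i^{1/3}\zeta_j^{2/3}.
$$
The last sum is at most $C\sum_j\zeta_j$, and $\sum_j\zeta_j\le4\|s\|^2$. ∎

### Proof of Lemma 3

By Lemma A.4, it suffices to treat matrices of types I and II, with $\|R_g\|$ replaced by one in the bounds.

*Step 1: Electrical flows.* Let $\phi$ be the electrical unit flow from terminal $a$ to terminal $b$ in $\mathcal G-g-h$. Let $u$ be its potential, extended by zero to other components, so that $0\le u\le\rho$.

The vector $z=[a,b]-\phi$ is a circulation, so $z=M(z+Wu)$. The vector $z+Wu$ is supported on $g\cup h$ and has entries at most $2\rho$ in absolute value. Hence, for every cluster $k$,
$$
\|z_k\|_1\le2\rho(\mu_{gk}+\mu_{hk}), \tag{B.3}
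$$
where the second summand is omitted if $h=g$.

Taking $h=g$ extends each basis vector $[o,a]$ to a circulation. A fundamental cycle is already a circulation, and it obeys the same bound because $z=Mz$. In a product of type I, the two extensions share no cluster other than $g$. Their symmetric product is the required $D$.

*Step 2: Two disjoint routes.* Let $a,b,c,d$ lie in one part with at least two terminals. Suppose no hub of $\mathcal B$ separates $\{a,c\}$ from $\{b,d\}$.

A flow $\phi$ as in Step 1 induces a flow on the hub graph: the arc from $v$ to $k$ carries the net flow from $v$ into the edges of cluster $k$. After directed cycles are canceled, its throughput at hub $k$ is at most $\min\{1,\|\phi_k\|_1\}$. The squared hub throughputs sum to at most $N\rho$.

Let $\pi^0$ send half a unit from $a$ to $b$ and half a unit from $c$ to $d$, using these flows in $\mathcal G-g$. Let $\mathcal E$ be the set of hubs in $\mathcal B$ whose throughput exceeds $1/2$. Then $|\mathcal E|\le4N\rho$, and $\mathcal E\subseteq\mathcal N_g$ by (B.3).

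For $h\in\mathcal E$, one of $a,c$ is connected to one of $b,d$ in $\mathcal G-g-h$. Let $\pi^h$ send half a unit between that pair using the flow in $\mathcal G-g-h$, and half a unit between the remaining pair using the flow in $\mathcal G-g$. Put
$$
\pi=\tfrac12\pi^0+\frac1{2|\mathcal E|}\sum_{h\in\mathcal E}\pi^h,
$$
or $\pi=\pi^0$ if $\mathcal E$ is empty, and cancel directed cycles. Throughput is convex in the flow, so at hubs
$$
\sum_k\pi_k^2\le N\rho,\qquad \pi_k\le2\rho\psi_g(k),\qquad \max_{k\in\mathcal B}\pi_k\le1-\frac1{16N\rho}.
$$

Attach a source to $a$ and $c$, and a sink to $b$ and $d$, through four new nodes of throughput $1/2$. Apply Lemma 1, protecting $\mathcal B$ and these four nodes. Its hypothesis holds for some $\nu\lesssim\rho^2$, because the relevant sum is at most
$$
N\rho\, e^{-(\nu-2)/(16N\rho)}+4\cdot2^{-\nu}.
$$
The resulting paths join either $a$ to $b$ and $c$ to $d$, or $a$ to $d$ and $c$ to $b$.

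Replace each passage $v\to k\to\bar v$ by $[v,\bar v]_k$, and close each path in cluster $g$ as in Step 1. This gives random circulations $z^1,z^2$ with entries in $\{0,\pm1\}$. Set $D=\mathbb E[z^1\vee z^2]\in\mathcal K$. Then $D_{hh}=0$ for $h\in\mathcal B$, and
$$
\|D_{kk}\|\le2N,\qquad\|D_{kl}\|\le8N\nu^2\pi_k\pi_l .
$$
Here $\pi_g=1$ is the throughput of the source. By (B.3) for two distinct terminals, $1\le2\rho\psi_g(g)$. So $D$ obeys the required bounds. For some $\theta\in[0,1]$,
$$
D_{gg}=\theta\,[a,b]\vee[c,d]+(1-\theta)\,[a,d]\vee[c,b].
$$

*Step 3: Fixing the pairing.* Let $[a,b]\vee[c,d]$ be of type II. No hub of $\mathcal B$ separates $\{a,c\}$ from $\{b,d\}$, or $\{a,d\}$ from $\{b,c\}$, since it would lie on both tree paths. If a hub of $\mathcal B$ separates $\{a,b\}$ from $\{c,d\}$, the second pairing in Step 2 is impossible. Then $\theta=1$ and we are done.

Otherwise Step 2 applies to all three splits. Writing $y^2=yy'$, put
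$$
\tau_1=[a,b]^2+[c,d]^2,\qquad\tau_2=[a,c]^2+[b,d]^2,\qquad\tau_3=[a,d]^2+[b,c]^2 .
$$
Expansion gives $[a,b]\vee[c,d]=\tau_3-\tau_2$ and $[a,d]\vee[c,b]=\tau_1-\tau_2$. Thus, for each $i$, Step 2 realizes a block $E_i$ equal to a convex combination of the other two $\tau$'s minus $\tau_i$.

Suppose a linear functional is at most one in absolute value on $E_1,E_2,E_3$. Its largest and smallest values on the $\tau_i$ are then each within one of the middle value. So it is at most two in absolute value on $\tau_3-\tau_2$. By separation of convex sets, $\tau_3-\tau_2=\sum_ic_iE_i$ with $\sum_i|c_i|\le2$. The same combination of the three representers completes the proof. ∎

## C Proof of Theorems

### Proof of Theorem 1 and the lower bound in Theorem 2

Call $R\in\mathcal H$ *compatible* if it is orthogonal to every element of $\ker\mathcal A$ with at most two nonzero blocks. Compatible arrays form a subspace containing the range of $\mathcal A^*$. We show that every compatible $R$ equals $\mathcal A^*(D)$ for some $D$ with $\|D\|\lesssim\rho^{10}\|R\|$. This gives the lower bound in (1) and, by taking orthogonal complements, the description of the null space.

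*Step 1: Shared subspaces.* Let $R$ be compatible. Testing against $t\vee\bar t$ with $Mt=0$ shows that $R_g$ has range in $Z_g$. Next suppose $Mt_i=M\bar t_i$ for $i=1,2$, with $t_i$ supported on $g$ and $\bar t_i$ on $h$. Testing against $S_g=t_1\vee t_2$, $S_h=-\bar t_1\vee\bar t_2$ shows that $R_g$ and $R_h$ agree on $L_g\cap L_h$.

Let $\mathcal I$ be the set of nonzero intersections of one or more of the $L_g$. For $I\in\mathcal I$, let $\mathcal S(I)=\{h:I\subseteq L_h\}$. Then $R$ defines a single form on $I$. Assign $I$ to stage 1, 2 or 3 according as $|\mathcal S(I)|$ is at least three, equal to two, or equal to one.

By Lemma A.2, stage-1 spaces are one-dimensional. Every space in stages 1 and 2 has the form $I(x)$ relative to each $g\in\mathcal S(I)$. A tree with $t\ge2$ terminals has at most $2t-3$ distinct two-branch partitions and at most $t-2$ points with more than two branches. So each $L_g$ contains at most $3N$ members of $\mathcal I$.

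*Step 2: Three stages.* Suppose the current $R$ vanishes on all spaces of earlier stages. For each $I$ in the current stage, choose $g\in\mathcal S(I)$ minimizing $\|R_g\|$. Let $\mathcal B$ be the complement of $\mathcal S(I)$. For $k\in\mathcal B$, the space $I\cap L_k$ is zero or belongs to an earlier stage, so $R$ vanishes on it.

Lemma A.3 gives a block that agrees with $R$ on $I$ and vanishes on $L_g\cap L_k$ for all $k\in\mathcal B$. In stage 3, use $R_g$ itself. Lemma 3 then gives $D^I\in\mathcal K$ that agrees with $R$ on $I$ and has zero diagonal blocks outside $\mathcal S(I)$.

Let $\bar I\ne I$ belong to the same or an earlier stage. Then $\mathcal S(\bar I)\not\subseteq\mathcal S(I)$. In stage 1 this holds because inclusion would give $I\subseteq\bar I$ for two distinct lines. In the other stages it follows by counting. Hence $D^I$ vanishes on $\bar I$.

Replace $R$ by $R-\mathcal A^*(\sum_ID^I)$. The new array is compatible and vanishes on the current and all earlier stages. Block $h$ changes by at most $3N$ terms, each of norm $\lesssim\|R_h\|$ by the choice of $g$. So the new array has norm $\lesssim\|R\|$. After stage 3 it vanishes on every $L_g$, and is therefore zero.

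*Step 3: Norm of one stage.* Lemma 3 gives
$$
\Big\|\sum_ID^I\Big\|\lesssim\rho^6\Big\|\sum_g\|R_g\|\,\psi_g\psi_g'\Big\|.
$$
Since $M$ is a projection, $\sum_h\mu_{gh}^2\le N^3$. Thus $d:=\max_g|\mathcal N_g|\le1+16N^3\rho^2$.

Let $\Xi$ sum coordinates within clusters; its operator norm is at most $\sqrt N$. The vector $\psi_g$ is the sum of at most $Nd$ vectors $\Xi|m_f|$. By Cauchy–Schwarz,
$$
\sum_g\|R_g\|\psi_g\psi_g'\preceq Nd\;\Xi\Big(\sum_fs_f|m_f||m_f|'\Big)\Xi',\qquad s_f=\sum_{g\in\mathcal N_h}\|R_g\|\quad\text{for }f\in h .
$$
The neighbor relation is symmetric, so $\|s\|\le\sqrt N\,d\,\|R\|$. The Frobenius norm is monotone on positive semidefinite matrices. Lemma 2 therefore gives
$$
\Big\|\sum_ID^I\Big\|\lesssim\rho^6d^2\|R\|\lesssim\rho^{10}\|R\|.
$$
Adding the three stages proves the claim.

*Step 4: Injectivity.* Deleting $g$ and $h$ preserves the rank of $W$ exactly when $M$ is injective on vectors supported on $g\cup h$. In that case no nonzero element of $\ker\mathcal A$ is supported there. Conversely, suppose $M(t+\bar t)=0$ with $t$ supported on $g$, $\bar t$ supported on $h\neq g$, and $t+\bar t\ne0$. Then $S_g=tt'$, $S_h=-\bar t\bar t'$ defines a nonzero null element. A single deleted cluster is the case $\bar t=0$. ∎

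### Proof of the remaining bounds in Theorem 2

Fix $g,h$ and distinct $a,b\in T_g$ connected in $\mathcal G-g-h$. Put $r=r_{gh}(a,b)$ and $r_0=r_{gg}(a,b)$. Rescale the electrical potential in $\mathcal G-g-h$ so that $u(a)=1$, $u(b)=0$ and $0\le u\le1$, with $u=0$ on other components.

Split $Wu=t_g+t_h+t_0$ into its parts on $g$, on $h$ and elsewhere, taking $t_h=0$ if $h=g$. Then $\|t_g\|^2\le N$, $\|t_h\|^2\le N$ and $\|t_0\|^2=1/r$.

*Step 1: Upper bound in (1).* Every hub separating $a$ from $b$ carries a full unit of the electrical flow in $\mathcal G-g$. It therefore contributes at least $1/N$ to $r_0$, so there are at most $Nr_0$ such hubs.

By the max-flow theorem, the hub graph has two paths from $a$ to $b$ that share no other hub. Close them into circulations $z^1,z^2$ as in the proof of Lemma 3, and put $R=\mathcal A^*(\tfrac12z^1\vee z^2)$. Then $R_g=[a,b][a,b]'$, $R_h=0$ if $h\ne g$, and $\|R\|\lesssim\sqrt{1+r_0}$. Let $D=(\mathcal A^*)^+R$, so that $\|D\|\lesssim\sqrt{1+r_0}/\sigma$.

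Since $DWu=0$,
$$
1=t_g'Dt_g=(t_h+t_0)'D(t_h+t_0)=2t_h'Dt_0+t_0'Dt_0 .
$$
The matrix $D$ does not depend on $h$. Taking $h=g$ gives $r_0\le\|D\|$. Hence $r_0\lesssim\sigma^{-2}$ and $\|D\|\lesssim\sigma^{-2}$. For general $h$, the identity gives $1\le\|D\|(2\sqrt{N/r}+1/r)$, so $r\lesssim\sigma^{-4}$. Since $\sigma\le1$, it follows that $\rho\lesssim\sigma^{-4}$.

*Step 2: Proof of (2).* Suppose $r\ge1$, so that $\|Wu\|^2\le2N+1$. Let $\bar u$ be the mean of $u$ on the component of $\mathcal G$ containing $g$. Summing over that component,
$$
\sum_v(u(v)-\bar u)^2\le(2N+1)/\lambda .
$$
Replacing $u$ by $1-u$ and exchanging $a,b$ if necessary, assume $\bar u\le1/2$. At most $\ell=16(2N+1)/\lambda$ vertices of the component have $u>3/4$.

A simple path from $a$ to $b$ in $\mathcal G-g-h$ therefore loses at least $1/4$ in potential within $\ell$ edges. Cauchy–Schwarz gives $1/r\ge1/(16\ell)$, which is (2). ∎

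### Proof of Theorem 3

Let $\Pi$ be the projection onto the columns of $\widetilde X$, and let $\Sigma=\operatorname{diag}(\Sigma_g)$. Then $\widehat V=U'FU$, where $F=(I-\Pi)D^\star(I-\Pi)$, and $\operatorname{tr}(D^\star\Sigma)=V$.

The matrix $F-D^\star$ has trace norm at most $3\sqrt K\|D^\star\|$, and $\Sigma$ has operator norm at most $N\sqrt{m_4}$. The squared bias is thus at most $9m_4N^2K\|D^\star\|^2$. By independence,
$$
\operatorname{Var}(U'FU)=\sum_g\operatorname{Var}(U_g'F_{gg}U_g)+4\sum_{g<h}\operatorname{tr}(F_{gh}\Sigma_hF_{hg}\Sigma_g)\le2m_4N^2\|D^\star\|^2 .
$$
Finally, $\|D^\star\|^2\le\sigma^{-2}\sum_g\|w_g\|^4$. This proves the first inequality in (3), and Theorem 2 gives the second.

Lyapunov's condition holds because $\sum_g\mathbb E(w_g'U_g)^4/V^2\le m_4N^2\eta\to0$. Slutsky's theorem gives the normal limit. It is uniform because the distribution of the statistic does not depend on $(\beta,\gamma)$. ∎

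### Proof of Theorem 4

*Step 1: Reduction.* In each case we construct a regressor $x$ and a symmetric block-diagonal $S$ with $S^2=I$ and $Mx=Sx=x$. The matrix $MSM$ will have nonzero eigenvalues $\pm1$, with multiplicities independent of $n$.

Take $\beta=0$, and compare Gaussian errors with covariance matrices $I$ and $I+S/2$. The two values of $V$ have ratio $3/2$. The laws of $MY$ are $\mathcal N(0,M)$ and $\mathcal N(0,M+MSM/2)$. Their total variation distance is a constant $\delta<1$.

Draw $W\gamma\sim\mathcal N(0,s^2(I-M))$ independently of $U$. For fixed $n$, as $s\to\infty$, the law of $(MY,(I-M)Y)$ is within $o(1)$ in total variation of the product of the law of $MU$ and $\mathcal N(0,s^2(I-M))$. For large $s$, the two mixture laws of $Y$ are therefore within $(1+\delta)/2$ of each other. A uniformly consistent estimator would distinguish them with vanishing error, which is impossible.

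*Step 2: Cases (i) and (ii).* Let $O=\{0,1\}$ in case (i) and $O=\{0,1,5\}$ in case (ii). Put $d=|O|$, and let $J\to\infty$ through multiples of $d$. For each $t\in\mathbb Z/J\mathbb Z$, take two observations, labeled $(+,t)$ and $(-,t)$, with fixed-effect components
$$
\sum_{j\in O}\gamma_{t+j}\qquad\text{and}\qquad\sum_{j\in O}\gamma_{t-j}.
$$
Each contains one effect from every residue class modulo $d$, so this is a $d$-way design. Let $S$ equal $+1$ on the first group and $-1$ on the second. Let $x_{+,t}=\cos(2\pi t/d)$ and $x_{-,t}=0$.

Put $p(\omega)=\sum_{j\in O}\omega^j$. Its zeros on the unit circle are exactly the primitive $d$th roots of unity. In the Fourier basis, $M$ splits into $2\times2$ blocks. The block is $I_2$ at a zero of $p$, and elsewhere it is
$$
\frac12\begin{pmatrix}1&-p/\bar p\\-\bar p/p&1\end{pmatrix}.
$$
The corresponding block of $MSM$ is $\operatorname{diag}(1,-1)$ in the first case and zero in the second. Step 1 therefore applies. Every diagonal entry of $M$ equals $\frac12+\frac{d-1}{2J}$, which proves (i).

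In case (ii),
$$
p/\bar p=\omega^5\,\frac{1-\omega^2+\omega^3}{1-\omega+\omega^3}.
$$
This function is analytic near the unit circle, has modulus one on it, and is not a monomial. Its Fourier coefficients are therefore absolutely summable, and their largest modulus is some $c<1$.

Entries of $M$ linking the two groups thus have absolute value at most $c/2+o(1)$, uniformly. All other off-diagonal entries are $O(1/J)$. Every $2\times2$ principal submatrix has eigenvalues at least $(1-c)/2-o(1)$, which proves (ii).

*Step 3: Case (iii).* Take the disjoint union of a $J\times J$ square grid on the torus and its dual grid, with $J\geq4$ even. Both are bipartite. Each cluster consists of an edge and the dual edge crossing it. Every edge has two edge-disjoint detours of length three, so $\rho\le3$.

Orient dual edges by a quarter turn, which only changes the signs of observations. Under the resulting identification, $M=\operatorname{diag}(M_1,M_2)$, where $M_1$ projects onto divergence-free edge functions and $M_2$ onto curl-free ones. These projections commute. Their product projects onto the two-dimensional space spanned by the constant horizontal and vertical flows.

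Let $S$ exchange the two observations in each cluster. Let $x=(z,z)$, where $z$ is the constant horizontal flow. Then $Mx=Sx=x$, and $MSM$ has nonzero eigenvalues $1,1,-1,-1$. Step 1 applies. ∎
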